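# Algorithm Context Is Universal for Ergodic Sources Exactly When Its Depth Bound Is Unbounded and Subpolynomial

Claude

*Autonomous unpublished manuscript*

***Abstract*—The universal finite memory source of Weinberger, Rissanen, and Feder predicts each symbol in a context selected from the data, of length at most $g(t)$ at time $t$. We ask whether it still learns when the data have no finite memory, and how the answer depends on $g$. Its mean code length per symbol is shown to approach the entropy rate of every stationary ergodic source if and only if $g(t)\to\infty$ and $g(t)=t^{o(1)}$. For the original logarithmic bound the convergence is also almost sure. No mixing, continuity, or positivity is assumed. If $g(t)\ge t^\alpha$ infinitely often for some $\alpha>0$, and in particular if the bound is removed, the algorithm fails on a binary source of entropy zero.**

***Index Terms*—Algorithm Context, universal coding, ergodic sources, plug-in codes, sequential decision.**

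## I. Introduction

A MODEL meant to stand in for an unknown source will sooner or later be given data from outside the class it was designed for. Weinberger, Rissanen, and Feder [1] turned Rissanen's algorithm Context [2] into a probability assignment $P$ that imitates every tree source with positive transition probabilities at the optimal rate. At time $t$ it selects a context, of length at most $g(t)$, by comparing nodes with their fathers. It then predicts from the symbol counts of that context. In this paper $P$ is applied to an arbitrary stationary ergodic source.

For mixtures [3], [4] and two-pass codes [5], the passage from tree sources to ergodic sources is routine. These codes compete with each fixed Markov model on every string, and the ergodic theorem does the rest. The bound in [1] does not hold for every string [6], and a fixed tree is no guide to an algorithm whose selection keeps changing. A single past symbol is counted in all of its contexts, and it may mislead the algorithm once in each of them.

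Context tree estimation has been studied extensively for sources of infinite memory. The results concern the recovery of a fixed finite part of the tree [7], [8], or estimation under mixing or continuity conditions [9], [10]. They do not bound the code length of $P$. Closest to our problem is the predictor of Morvai and Weiss [11], which is consistent in time average for all ergodic sources. It uses contexts of length at most $0.1\log_d t$ that have occurred at least $\sqrt t$ times, where $d$ is the alphabet size. Nearly always, therefore, its context simply has the largest length allowed. Ziv and Merhav [12] allow deep contexts, but credit each symbol only to the context that predicted it, which removes the difficulty described above. Both works treat bounded losses.

The bound $g(t)=\log_d t$ serves in [1] to control the probability of overestimating the tree. It later emerged that overestimation can be controlled with no bound on the depth [8, Theorem 2.14], so one might expect $g$ to be dispensable. We show that it is not, and we determine exactly how large it may be. With $H$ denoting the entropy rate, $-n^{-1}E\log P(X^n)\to H$ holds for all stationary ergodic sources if and only if

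$$g(t)\to\infty\qquad\text{and}\qquad \frac{\log g(t)}{\log t}\to0. \tag{1}$$

The constant in the selection threshold plays no part. To our knowledge, even the case $g(t)=\log_d t$ is new.

Sections II and III describe the sources and the algorithm. Section IV states the two theorems and the three combinatorial lemmas behind the first, and Section V treats sequential decisions. The proofs occupy Appendixes I–IV.

## II. Stationary Ergodic Sources

Let $A$ be an alphabet of $d\ge2$ symbols, among them $0$ and $1$. Logarithms are to base 2. We write $x_i^j=x_i\cdots x_j$ and $x^n=x_1^n$. A stationary ergodic source is taken to be a two-sided process $(X_t)$ with law $\mu$, of which the algorithm sees only $X_1,X_2,\dots$. Put

$$p_t(a)=\mu(X_{t+1}=a\mid X_{-\infty}^t).$$

Then $H=-E\log p_0(X_1)$, and by the ergodic theorem

$$-\frac1n\sum_{t=0}^{n-1}\log p_t(X_{t+1})\to H \tag{2}$$

almost surely and in $L^1$.

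We use Azuma's inequality [13] in the following form. If martingale differences bounded by 1 are summed over at most $M$ predictably chosen indices, the sum reaches $x>0$ with probability at most $\exp(-x^2/2M)$.

## III. The Source Defined by Algorithm Context

We take the version analyzed in [1], in which every node carries its full counts, but we write contexts in time order. A *context at time $t$* is a suffix of the padded string $\cdots00x_1\cdots x_t$. Words form a tree whose root is the empty word and in which $w$ is the father of $bw$, $b\in A$.

Let $n_t(a|w)$ be the number of times $0\le i<t$ at which $w$ is a context and $x_{i+1}=a$. Put $n_t(w)=\sum_a n_t(a|w)$ and $\hat P_t(a|w)=n_t(a|w)/n_t(w)$. A word is *nonzero* if it contains a symbol other than $0$. At most one occurrence of such a word overlaps the padding.

The algorithm grows a tree $\mathcal T_t$, starting from the root. If $z$ is the longest context at time $t$ in $\mathcal T_t$ and $n_{t+1}(x_{t+1}|z)\ge2$, the context of length $|z|+1$ is added. Thus a nonroot node of $\mathcal T_t$ has a positive count and length at most $t$. Moreover:

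**(G)** Once the father of $w$ is in the tree, two occurrences of $w$ followed by the same symbol put $w$ in the tree. Hence $n_t(a|w)\ge2|w|$ implies $w\in\mathcal T_t$.

Fix $C>0$ and a nondecreasing function $g$ with values in $\{0,1,\dots,\infty\}$. A node $bw\in\mathcal T_t$ is *significant* if $|bw|\le g(t)$ and

$$\Delta_t(bw)=\sum_a n_t(a|bw)\log\frac{\hat P_t(a|bw)}{\hat P_t(a|w)}\ \ge\ C\log(t+1).$$

Let $T_t$ be the smallest complete tree containing the root and the significant nodes. The selected context $s_t$ is the longest context at time $t$ in $T_t\cap\mathcal T_t$. The source is

$$P(x^n)=\prod_{t=0}^{n-1}P_t(x_{t+1}),\qquad P_t(a)=\frac{n_t(a|s_t)+1/2}{n_t(s_t)+d/2}.$$

We shall also need the empirical code length of a node,

$$F_t(w)=\min_Q\sum_a n_t(a|w)\log\frac1{Q(a)}\ \le\ n_t(w)\log d,$$

where $Q$ ranges over the distributions on $A$. It is nondecreasing in each count, and $\Delta_t(bw)\le F_t(w)$. Every internal node of $T_t$ is a suffix of the father of a significant node. The selection rule therefore has two properties.

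**(S1)** No context at time $t$ that is longer than $s_t$ is significant.

**(S2)** If $s_t$ has a father $v$, then $F_t(v)\ge C\log(t+1)$.

## IV. Main Results

Call $g$ *regular* if the number of values it takes on $[n/2,n)$ is bounded in $n$. The function $\lfloor\log_d t\rfloor$ of [1] is regular. So is any bound, of any growth rate, that is updated only at powers of two.

*Theorem 1:* Let $C>0$ and let $g$ satisfy (1). For every stationary ergodic source,

$$\frac1n\sum_{t=0}^{n-1}\left|\log\frac{p_t(X_{t+1})}{P_t(X_{t+1})}\right|\to0
\qquad\text{and}\qquad -\frac1n\log P(X^n)\to H \tag{3}$$

in $L^1$. If $g$ is regular, both limits also hold almost surely.

*Theorem 2:* Let $C>0$ and let $g$ violate (1). There are a binary stationary ergodic source with $H=0$ and a constant $\beta>0$ such that

$$\limsup_{n\to\infty}-\frac1n\log P(X^n)\ge\beta\ \text{ a.s.},\qquad \limsup_{n\to\infty}-\frac1nE\log P(X^n)\ge\beta .$$

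If $g(t)\ge t^\alpha$ infinitely often, with $0<\alpha\le1/3$, one may take $\beta=\alpha/(400(C+2))$.

Thus (1) characterizes universality in the mean, and among regular bounds it characterizes almost sure universality. We do not know whether regularity can be dropped from the latter statement.

Theorem 1 rests on three facts about arbitrary strings. The first, together with (S2), shows that under (1) only $o(n)$ different contexts are selected up to time $n$. It explains the form of the condition.

*Lemma 1:* For $1\le l\le n$ and $\theta\ge1$, the number of words $w$ with $|w|<l$ and $F_n(w)\ge\theta$ is at most

$$l+\frac{2n\,(1+\log(l\theta))}{\theta}.$$

The second is the key lemma. It says that a small set of past positions cannot mislead many predictions made from comparable counts, whatever the lengths of the contexts. Bounds on the influence of a small set of samples play a similar role for nearest neighbor rules [14], [15]. Here the bound comes from the overlap of contexts at nearby times.

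For a string $y$ of length $L$, let $\Lambda[i,t]$ be the set of lags $\delta\ge1$ for which $y_{i-\delta}^{t-\delta}$ lies within $y$ and equals $y_i^t$. Put $N[i,t]=|\Lambda[i,t]|$.

*Lemma 2:* Let $V$ and $D$ be sets of positions, with $D$ not containing the last one, and let $m>0$ and $m'\ge1$. Suppose each $t\in D$ has an $i(t)\le t$ such that $N[i(t),t+1]<m'$ and the set

$$S_t=\{\delta\in\Lambda[i(t),t]\setminus\Lambda[i(t),t+1]:\ t-\delta\in V\}$$

has at least $m$ elements. Then for every integer $r\ge1$,

$$|D|\le 4\left\lceil\frac{2m'}{m}\right\rceil\frac Lr+20\,d\,r^2\,\frac{m'}{m}\,|V|.$$

The counts of the selected contexts range from 1 to $n$, so they are far from comparable. The third lemma uses (S1) to replace most selected contexts by others, which either have maximal length or have a count of order $\log n$. Write

$$I_n=[n/2,n),\qquad \tau=C\log n,\qquad \pi_t(w)=\hat P_t(x_{t+1}|w).$$

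*Lemma 3:* Let $0<\epsilon\le1/4$, $K\ge2/\epsilon$, $n\ge4$, and $\tau\ge1$. Consider the times $t\in I_n$ at which $s_t$ is nonzero and $\pi_t(s_t)\le1-2\epsilon$. Apart from $O(nK^{-1/4}+n/\log n)$ of them, each has a context $u$ with $|s_t|\le|u|\le g(t)$ such that

$$\pi_t(u)\le\pi_t(s_t)+1/K,\qquad u=s_t\ \text{ or }\ n_t(u)\ge K^4\tau, \tag{4}$$

and one of the following holds:

- **(a)** $|u|=g(t)$ and $n_t(u)\ge K^4\tau$;
- **(b)** $\tau/K\le n_t(u)\le K^5\tau$ and $n_t(x_{t+1}|u)+1\ge3n_t(u)/K$.

The implied constant depends only on $d$, $C$, and $\epsilon$.

The failure in Theorem 2 is caused by the completion of the tree. At polynomial depth, a bounded number of very surprising symbols can make a node significant. All the siblings of its ancestors then enter $T_t$, including those that have hardly been seen.

## V. An Application: Decisions With a Bounded Loss

It is proposed in [1] that decisions be made as if $P$ were the true source, and this is justified there for tree sources. Theorem 1 justifies it for all ergodic sources. Let $\lambda(b,a)\in[0,1]$ be the loss of action $b$, from a finite set, when the next symbol is $a$. Let $b_t$ minimize $\sum_aP_t(a)\lambda(b,a)$. Under (1),

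$$\frac1n\sum_{t=0}^{n-1}\lambda(b_t,X_{t+1})\to E\min_b\sum_ap_0(a)\lambda(b,a) \tag{5}$$

in $L^1$, and almost surely if $g$ is regular. The limit is the least average loss attainable with full knowledge of the source [16].

To see this, let $v_t=\sum_a(p_t(a)-P_t(a))^+$. The variable $(p_t(X_{t+1})-P_t(X_{t+1}))^+$ is at most the $t$th summand in (3), and its conditional mean given the past is at least $v_t^2/d$. By the strong law for bounded martingale differences, the averages of $v_t^2$, and hence of $v_t$, tend to zero. The conditional risk of $b_t$ exceeds the least conditional risk by at most $2v_t$. The same strong law and the ergodic theorem now give (5).

## Appendix I: Proofs of Lemmas 1 and 2

*Proof of Lemma 1:* Let $W(w)$ be the number of occurrences of $w$ in $y=0^nx^n$, and put $G=l\theta$. Among the words shorter than $l$, exactly $l$ fail to be nonzero, and at most $2nl/G=2n/\theta$ nonzero ones have $W(w)>G$.

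Each remaining word has $n_n(a|w)=W(wa)$ and $n_n(w)\le W(w)$. The sum of $F_n$ over these words is therefore at most

$$\sum_{|w|\ge1,\ W(w)\le G}\ \sum_aW(wa)\log\frac{W(w)}{W(wa)}
=\sum_i\ \sum_{j\ge i:\ W(y_i^j)\le G}\log\frac{W(y_i^j)}{W(y_i^{j+1})},$$

where $j$ stops before the last position. For each of the $2n$ values of $i$, the inner sum telescopes to at most $\log G$. So at most $2n\log G/\theta$ of these words have $F_n\ge\theta$. ∎

For Lemma 2 we need a fact about finite forests with nonnegative weights, in which each node weighs at least as much as its sons together. Call a nonroot node a *$\theta$-fork* if it weighs at least $\theta$ and its father outweighs it by at least $\theta$.

**(F)** If the roots have total weight $W$, there are at most $2W/\theta$ $\theta$-forks.

Indeed, by induction a node of weight $W\ge\theta$ has at most $2W/\theta-2$ forks strictly below it. Only sons of weight $W_i\ge\theta$ contribute. Each contributes at most $2W_i/\theta-1$, itself included, which suffices unless there is exactly one such son. In that case either it is not a fork or $W_1\le W-\theta$, and the bound again follows.

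*Proof of Lemma 2:* If $D$ is nonempty then $|V|\ge m$, so we may assume $r\le L$. Put $h=\lceil2m'/m\rceil$. We make two observations.

1. If $t<t'$ are in $D$ and $i(t')\le t+1$, then $S_t\cap S_{t'}=\emptyset$. The lags in $S_{t'}$ give a match at position $t+1$, and those in $S_t$ do not.
2. For $t\in D$, fewer than $h$ later members $t'$ have $i(t')\le i(t)$. Their sets $S_{t'}$ are disjoint by observation 1, and all lie in $\Lambda[i(t),t+1]$.

Discard the last $h$ members of $D$. For any other $t$, let $t_1<\dots<t_h$ be the next $h$ members of $D$, and put $i^*(t)=\max_ji(t_j)$.

For a given position $e$, at most $2h$ members satisfy $i(t)\le e<i^*(t)$. To see this, take the first such $t$ and a $t_j$ with $i(t_j)>e$. At most $h$ such members precede $t_j$, and by observation 2 fewer than $h$ follow it. Consequently

$$\sum_t(i^*(t)-i(t))^+\le2hL,\qquad\text{while also}\qquad\sum_t(t_h-t)\le hL.$$

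After discarding at most $4hL/r$ members in all, we may assume that $i^*(t)\le i(t)+r$ and $t_h\le t+r$.

Let $V^+=\{v-j:v\in V,\ 0\le j\le r\}$, and let $W(w)$ now count the occurrences of $w$ that end in $V^+$. Take a remaining $t$, and write $i=i(t)$ and $w=y_i^t$. The set $S_t$ shows that $W(w)\ge m$.

Suppose $|w|>r$, and put $w'=y_{i+r}^t$. The sets $S_{t_1},\dots,S_{t_h}$ are disjoint subsets of $\Lambda[i+r,t+1]$. Fewer than $m'\le hm/2$ of their elements lie in $\Lambda[i,t+1]$. Each of the others, of which there are at least $m/2$, matches at $t+1$ and hence lies outside $\Lambda[i,t]$. Such a lag $\delta$ gives an occurrence of $w'$, but not of $w$, ending at $t-\delta$. This position is in $V^+$ because $t_j-\delta\in V$ for some $j$. Thus

$$W(w')-W(w)\ge m/2.$$

Consider the forest whose roots are the words of lengths $1,\dots,r$, and in which the father of a longer word is obtained by deleting its first $r$ symbols. The roots have total weight at most $r|V^+|$. We have shown that $w$ is a root of weight at least $m$ or an $(m/2)$-fork. By (F), there are at most $5r|V^+|/m\le10r^2|V|/m$ such words.

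Finally, $y_i^{t+1}$ is one of the first $\lceil m'\rceil$ occurrences of the word $wy_{t+1}$. Each $w$ therefore accounts for at most $2dm'$ members of $D$. ∎

Take $V$ to be the set of all positions, $m=(R-1)m'$, and $r=\lceil R^{1/3}\rceil$. We obtain the following for all $m'\ge1$ and $R>0$, the case $R<2$ being trivial.

**(C1)** Only $O(LR^{-1/3})$ positions $t$ admit an $i$ with $N[i,t]\ge Rm'$ and $N[i,t+1]<m'$.

The proof of Lemma 2 is unchanged if negative lags are used instead of positive ones, except that "first occurrences" becomes "last occurrences." Applying that version to the reversed string gives the mirror statement.

**(C2)** Only $O(LR^{-1/3})$ positions $i$ admit a $t$ with $N[i,t]\ge Rm'$ and $N[i-1,t]<m'$.

## Appendix II: Proof of Lemma 3

Let $y=0^nx^n$, indexed by $1-n,\dots,n$. A nonzero context $w=y_i^t$ of length at most $n$ has

$$n_t(w)=N[i,t],\qquad n_t(x_{t+1}|w)=N[i,t+1].$$

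A nonempty all-zero context of such length still has $n_t(w)\le N[i,t]$. On $I_n$ the threshold $C\log(t+1)$ lies between $\tau/2$ and $\tau$.

Call a nonzero context $w=y_i^t$ *uncertain* at time $t$ if $\pi_t(w)\le1-\epsilon$. For fixed $i$, the count $N[i,t]$ is nonincreasing in $t$, and it loses at least a fraction $\epsilon$ at each uncertain step. Hence:

**(U)** Given $i$ and $B>0$, there are at most $2/\epsilon$ times $t$ at which $y_i^t$ is uncertain and $B\le N[i,t]<2B$.

*Small counts.* If $n_t(s_t)<K^4\tau$, take $u=s_t$. We discard the times with $n_t(s_t)<\tau/K$. Those with $|s_t|=1$ number $O(\tau)$. For the others write $s_t=y_{i-1}^t$. By (S2), $N[i,t]\ge\tau/(2\log d)$. By (C2) and (U), the times with $B\le n_t(s_t)<2B$ number $O(n(B/\tau)^{1/3})$. Summing over $B=1,2,4,\dots$ below $\tau/K$ gives $O(nK^{-1/3})$.

*Large counts.* Let $Z_t$ be the sum of $\sqrt{\tau/n_t(w)}$ over the uncertain contexts $w\in\mathcal T_t$ at time $t$ that have $n_t(w)\ge K^4\tau$. Applying (U) with $B=2^jK^4\tau$, $j\ge0$, gives

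$$\sum_{t\in I_n}Z_t=O(nK^{-2}).$$

Discard the $O(n/K)$ times with $Z_t>1/K$.

If $n_t(s_t)\ge K^4\tau$, lengthen the context one symbol at a time, starting from $s_t$. Continue as long as the next context has length at most $g(t)$, belongs to $\mathcal T_t$, and has count at least $K^4\tau$. Let $u$ be the last context reached.

By (S1), each context $w$ entered has $\Delta_t(w)<\tau$. By Pinsker's inequality, entering it changes $\pi_t$ by at most $\sqrt{\tau/n_t(w)}\le K^{-2}$. If the earlier changes total at most $1/K$, then

$$\pi_t(w)\le1-2\epsilon+K^{-1}+K^{-2}\le1-\epsilon,$$

so $w$ is uncertain and its term is included in $Z_t$. By induction, all the changes total at most $Z_t\le1/K$. This proves (4) and shows that $u$ is uncertain.

There are three possible reasons for stopping at $u$.

1. *The length of $u$ is $g(t)$.* Then (a) holds.
2. *The next context $bu$ is not in $\mathcal T_t$.* We discard these times. Put $a=x_{t+1}$. By (C1), only $O(nK^{-4/3})$ of them have $n_t(a|u)<\tau$. For the rest, $u$ has been followed at least $\tau$ times by $a$, and at least $\epsilon K^4\tau\ge\tau$ times by other symbols. So $ua$ is a $\tau$-fork in the forest in which nonempty words are extended to the right and weighted by their numbers of occurrences in $y$. By (F) there are at most $4n/\tau$ such words. By (G) each triple $(b,u,a)$ arises at most twice. The total is $O(n/\tau)$.
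3. *The next context has count below $K^4\tau$.* We discard the times with $n_t(u)>K^5\tau$. By (C2) and (U), those with $B\le n_t(u)<2B$ number $O(n(K^4\tau/B)^{1/3})$. Summing over $B=2^jK^5\tau$, $j\ge0$, gives $O(nK^{-1/3})$.

*The last condition in (b).* Every remaining time not covered by (a) has $\tau/K\le n_t(u)\le K^5\tau$. Suppose $B\le n_t(u)<2B$ and the last condition fails. Then $n_t(x_{t+1}|u)+1<6B/K$, so (C1) applies with $m'=6B/K>1$ and $R=K/6$. Summing over the $O(\log K)$ dyadic ranges, we discard $O(nK^{-1/3}\log K)=O(nK^{-1/4})$ further times. ∎

## Appendix III: Proof of Theorem 1

If the source is identically zero, the root is always selected and (3) is immediate. Otherwise ergodicity gives $\mu(0^k)\to0$, which we assume.

Let $n$ run through the powers of two. For the $L^1$ assertion, define the *rate* of nonnegative variables $Y_n$ to be $\limsup EY_n/n$, and put $\kappa=1$. For the almost sure assertion, define it to be the essential supremum of $\limsup Y_n/n$, and let $\kappa$ bound the number of values of $g$ on $I_n$. The rate of a set of times in $I_n$ is that of its cardinality. For sets, an almost sure bound implies the same bound in the mean, by Fatou's lemma.

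### A. Contexts of a Prescribed Length

Alternative (a) will be handled by covering and concentration, following Morvai and Weiss [11]. Fix a length $l$. A *block ending at $t$* is a set

$$\mathcal B=\{i\in[j,t]:X_{i-l+1}^i=X_{t-l+1}^t\},\qquad t-n\le j\le t.$$

Blocks belonging to different words are disjoint, and those of one word are intervals in its list of occurrences. Any finite family of blocks thus has a subfamily with the same union that covers no point more than twice.

Let $f_i\ge0$ be a bounded stationary function of the process. Define, with maxima over the blocks ending at $t$,

$$\phi_t^l=\max_{\mathcal B}\log\frac{|\mathcal B|}{|\{i\in\mathcal B:X_{i+1}=X_{t+1}\}|},\qquad
\psi_t^l=\max_{\mathcal B}\frac1{|\mathcal B|}\sum_{i\in\mathcal B}f_i.$$

Blocks ending in $I_n$ lie in $[-n,n)$. The covering property, applied for $\phi$ to each value of $X_{t+1}$ separately, gives

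$$|\{t\in I_n:\phi_t^l\ge z\}|\le4dn2^{-z},\qquad
|\{t\in I_n:\psi_t^l\ge\gamma\}|\le\frac2\gamma\sum_{i=-n}^{n-1}f_i.$$

Now replace $l$ by $g(t)$. Both bounds persist in expectation, because for fixed $l$ the probability of each event does not depend on $t$. For regular $g$ they persist pathwise with a factor $\kappa$. Integrating the first bound, we conclude that

$$\sum_{t\in I_n}(\phi_t^{g(t)}-z)^+\quad\text{has rate at most}\quad6\kappa d\,2^{-z}, \tag{A1}$$

$$\{t\in I_n:\psi_t^{g(t)}\ge\gamma\}\quad\text{has rate at most}\quad4\kappa Ef_0/\gamma. \tag{A2}$$

### B. Large Losses

Put $\ell_t=-\log P_t(X_{t+1})$. We claim that, as $z_0\to\infty$,

$$\sum_{t\in I_n}(\ell_t-z_0)^+\quad\text{has rate}\quad O(2^{-z_0/4}). \tag{A3}$$

Let $z\ge\max(5,\log2d)$ and $K=2^z/4$. If $\ell_t\ge z$, $w=s_t$, and $a=X_{t+1}$, the formula for $P_t$ gives

$$n_t(a|w)+1\le\bigl(n_t(w)-n_t(a|w)\bigr)/K. \tag{A4}$$

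For a given pair $(w,a)$, this happens at most $(n_n(w)-n_n(a|w))/K$ times before $n$. It therefore happens at most $dn/K$ times for each length, and

$$|\{t\in I_n:\ell_t\ge z\}|\le4dn(g(n)+1)2^{-z}. \tag{A5}$$

For a bound free of $g(n)$, consider first the times at which $s_t$ is all zero or empty. Counting the zeros that precede each nonzero symbol gives $\sum_{l\le n}(n_n(0^l)-n_n(0|0^l))\le2n$. So at most $2n/K$ of these times have $a=0$. Among those with $a\ne0$, at most $rdn/K$ have $|s_t|<r$, and at most $n/r+1$ have $|s_t|\ge r$. With $r=\lceil\sqrt K\rceil$ the total is $O(nK^{-1/2}+1)$.

To the other times apply Lemma 3 with $\epsilon=1/4$. By (A4) and (4),

$$n_t(a|u)+1<3n_t(u)/K.$$

This excludes (b), so (a) holds. The occurrences of $u$ within $X_1^t$, including the one ending at $t$, form a block of size at least $n_t(u)$. At most $n_t(a|u)+1$ of them are followed by $a$. Hence $\phi_t^{g(t)}\ge\log(K/3)\ge z-4$. We have shown that, uniformly in $z$,

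$$|\{t\in I_n:\ell_t\ge z\}|\le O\!\left(n2^{-z/4}+\frac n{\log n}\right)+|\{t\in I_n:\phi_t^{g(t)}\ge z-4\}|.$$

Integrate this from $z_0$ to $z_1=\log((g(n)+1)\log n)$, and integrate (A5) beyond $z_1$. The second integral is $O(n/\log n)$. By (1), $z_1=o(\log n)$. Together with (A1), this proves (A3).

### C. Underestimated Symbols

Fix $0<\epsilon\le1/4$. Call $t$ *bad* if $P_t(X_{t+1})<p_t(X_{t+1})-5\epsilon$. We show that the bad times have rate zero.

Fix a large $K$ and integers $r$ and $k$. Put

$$q_t(a)=\mu(X_{t+1}=a\mid X_{t-k+1}^t),\qquad f_t=\max_a|p_t(a)-q_t(a)|.$$

By martingale convergence, $Ef_0\to0$ as $k\to\infty$. The statements below hold almost surely for all large $n$.

Discard the times with $f_t>\epsilon$ or $X_{t-k+1}^t=0^k$. Their rate is at most $Ef_0/\epsilon+\mu(0^k)$. Discard also the times with $n_t(s_t)\le d/\epsilon$. Each word accounts for at most $d/\epsilon+1$ of these. By (S2), Lemma 1, and (1), only $o(n)$ words are selected on $I_n$, so these times have rate zero. At a remaining bad time, with $a=X_{t+1}$, we have $|P_t(a)-\pi_t(s_t)|\le\epsilon$, and so

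$$\pi_t(s_t)<q_t(a)-3\epsilon. \tag{A6}$$

This forces $|s_t|\ge k$. Indeed, every word of positive probability and length at most $k$ eventually lies in $\mathcal T_t$, and its empirical conditional law converges to the true one. If that law differs from its father's, then $\Delta_t$ grows linearly and the word is eventually always significant. If $|s_t|<k$, then (S1) shows that the true conditional law of $s_t$ is $q_t$, which contradicts (A6).

In particular $s_t$ is nonzero, and Lemma 3 applies. Discard its exceptions, which have rate $O(K^{-1/4})$. For each remaining bad time, let

$$R_t=\{i:|u|\le i<t,\ X_{i-|u|+1}^i=u\}.$$

Then $n_t(u)-1\le|R_t|\le n_t(u)$, and $q_i=q_t$ on $R_t$. We treat each value $a$ of $X_{t+1}$ separately, and put

$$\xi_i=q_i(a)-\mathbf 1\{X_{i+1}=a\},\qquad\zeta_i=p_i(a)-\mathbf 1\{X_{i+1}=a\}.$$

The $\zeta_i$ are martingale differences, and $\xi_i\le\zeta_i+f_i$. Since $\pi_t(u)<q_t(a)-2\epsilon$ and $n_t(u)\ge\tau/K\to\infty$,

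$$\sum_{i\in R_t}\xi_i\ge2\epsilon\,n_t(u)-1\ge\epsilon|R_t|. \tag{A7}$$

*Times of type (a).* Fix $j,l\le n$ and $M$ with $K^4\tau/2\le M\le n$. Sum $\zeta_i$ over the first $M$ indices $i\ge j$ with $X_{i-l+1}^i=X_{j-l+1}^j$. The sum reaches $\epsilon M/2$ with probability at most $\exp(-\epsilon^2M/8)$, which is at most $n^{-5}$ when $K$ is large. By a union bound and the Borel–Cantelli lemma, no such sum does.

Each $R_t$ of type (a) is such a set of indices, so (A7) gives $\sum_{R_t}f_i\ge\epsilon|R_t|/2$. As $R_t\cup\{t\}$ is a block, $\psi_t^{g(t)}\ge\epsilon/4$. By (A2), these times have rate at most $16\kappa Ef_0/\epsilon$.

*Times of type (b).* We make a greedy selection in the manner of Córdoba and Fefferman [17]. Start with $V=\emptyset$ and go through these times in order. Select $t$, and add $R_t$ to $V$, if fewer than $\epsilon|R_t|/2$ indices $i\in R_t\cap V$ have $X_{i+1}\ne a$.

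Note that $\xi_i\le1$, and that $\xi_i\le0$ when $X_{i+1}=a$. By (A7), each selection therefore raises $\sum_V\xi_i$ by at least $\epsilon|R_t|/2\ge\epsilon\tau/(4K)$. So there are $O(n/\tau)$ selections, and the final set satisfies

$$\sum_{i\in V}\xi_i\ge\epsilon|V|/2. \tag{A8}$$

Moreover, every time under consideration satisfies

$$|\{i\in R_t\cap V:X_{i+1}\ne a\}|\ge\epsilon\tau/(4K). \tag{A9}$$

For unselected times this is the selection rule, and for selected times it follows from (A7).

Next we show that $V$ has a short description. By (b) and the bound $\pi_t(u)\le1-2\epsilon$, each word $u$ involved has been followed at least $\tau/K^2$ times by $a$, and at least $\tau/K^2$ times by other symbols. Hence $F_n(u)\ge\tau/K^2$. The words of length at most $g(n)$ with this property form a tree. By Lemma 1 and (1), its size is at most a deterministic $\nu=o(n)$.

The set $V$ is determined by a list that names the selected words and states how many initial occurrences of each are taken. There are at most $2^{d\nu}$ trees with at most $\nu$ nodes. The number of possible lists is thus at most

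$$2^{d\nu}\,2^{\nu}\,(K^5\tau)^{O(n/\tau)}=2^{o(n)}.$$

For a fixed list, membership of $i$ in the corresponding subset of $[0,n)$ is determined by $X_1^i$. Azuma's inequality, a union bound, and the Borel–Cantelli lemma give $\sum_V\zeta_i\le o(n)$. With (A8) and the ergodic theorem,

$$|V|\le(2Ef_0/\epsilon+o(1))\,n.$$

By (A9), Lemma 2 applies to $y=0^nX^n$ with $m=\epsilon\tau/(4K)$ and $m'=K^5\tau$. The times of type (b) therefore have rate at most $c_K(1/r+r^2Ef_0)$, where $c_K$ depends on neither $r$ nor $k$.

Altogether, the rate of the bad times is at most

$$O(K^{-1/4})+\mu(0^k)+(1+16\kappa)Ef_0/\epsilon+c_K(1/r+r^2Ef_0).$$

Letting $k\to\infty$, then $r\to\infty$, and then $K\to\infty$ shows that it is zero.

### D. Conclusion

Put $e_t=\log(p_t(X_{t+1})/P_t(X_{t+1}))$. For every $z_0>0$,

$$e_t^+\le(\ell_t-z_0)^++z_0\mathbf 1\{t\text{ is bad}\}+\log(1+5\epsilon2^{z_0}).$$

Let $\epsilon\to0$ and then $z_0\to\infty$. By Parts B and C, $\sum_{I_n}e_t^+$ has rate zero. Summing over dyadic intervals gives $n^{-1}\sum_{t<n}e_t^+\to0$ along all integers $n$.

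For the negative parts we use the standard argument of Barron [18]. The product $Y_n=\prod_{t<n}2^{-e_t}$ is a nonnegative supermartingale with mean at most 1, and so it is almost surely bounded. Since

$$\sum_{t<n}|e_t|=2\sum_{t<n}e_t^++\log Y_n\le2\sum_{t<n}e_t^++Y_n,$$

the first limit in (3) follows. The second then follows from (2). ∎

## Appendix IV: Proof of Theorem 2

Suppose first that $g\le G<\infty$. Take the periodic sequence with period word $0^{G+1}1$, in uniformly random phase. Before each late occurrence of $1$, the selected context is some $0^l$ with $l\le G$. In each period this word is followed once by $1$ and at least once by $0$. The symbol $1$ thus costs at least $1-o(1)$ bits, and $\beta=1/(G+2)$ will do.

In the remaining case, $g(t)\ge t^\alpha$ infinitely often for some $0<\alpha\le1/3$. Put $m=\lceil2C/\alpha\rceil+2$. We shall make a sparse change in a periodic sequence that renders it expensive to encode, and then iterate.

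*The modification.* Let $z$ be a two-sided binary sequence of period $L$ that contains a zero. Choose a large $t_0$ with $g(t_0)\ge t_0^\alpha$. Let $M$ be the largest multiple of $L$ with $3M\le t_0^\alpha$. Let $n$ be the least multiple of $4(m+9)M^2$ with $n\ge t_0$. As $t_0\to\infty$, we have $n\sim t_0$ and $\log M\sim\alpha\log n$.

Cut $z_1^n$ into identical *slots* of length $4M$, and group them into *sections* of $(m+9)M$ slots. Put $h=\lceil\sqrt M\rceil$. For large $t_0$ we can give the sections distinct binary names $e$ of length $h-1$. In every slot of a section, overwrite positions $2M+1,\dots,2M+2h+2$ with the *label* $01^h0e0$. Call the resulting slot $S=S_1\cdots S_{4M}$. The slots of the section are then treated in three consecutive stages.

1. The first $6M$ slots remain equal to $S$.
2. For each $j=1,\dots,M$, the bits at positions $j$ and $3M+j$ are flipped in $m$ slots.
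3. For each $i=1,\dots,M$, the bit at position $M+i$ is flipped in three slots.

Let $z'$ be the periodic extension of the result. It differs from $z$ on a set of density at most $(2h+4)/(4M)$, which tends to zero.

*Its cost.* We claim that, for large $t_0$, any $3n$ consecutive symbols $x^{3n}$ of $z'$ satisfy

$$-\log P(x^{3n})\ge\frac{n}{4(m+9)}\log\frac{22}{21}. \tag{A10}$$

At most two bits are flipped between consecutive labels, so runs of ones there are shorter than $3L\le h$. Thus $01^h0$ occurs only at the start of a label. Any occurrence of a word containing a label is therefore aligned with a slot of that label's section. Its count in $x^{3n}$ is at most three times its count per period, plus one for the padding.

The times $n+1,\dots,3n$ contain a full period made of whole sections, and $g(t)\ge3M$ throughout. Consider one of these sections, and write a bar for a flipped bit. For $1\le j\le M$ put

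$$v_j=S_{j+1}\cdots S_{3M+j-1},\qquad w_j=\bar S_jv_j,\qquad a_j=S_{3M+j}.$$

Both words contain the label, and $|w_j|=3M$. After stage 1 we have $n_t(a_j|v_j)\ge6M$, so $v_j\in\mathcal T_t$ by (G). After stage 2, $w_j\in\mathcal T_t$ as well. From then until time $3n$,

$$m\le n_t(\bar a_j|w_j)\le n_t(w_j)\le3m+1,\qquad n_t(\bar a_j|v_j)\le3m+1.$$

Since $m\log M\ge(2-o(1))C\log n$, it follows that

$$\Delta_t(w_j)=\sum_an_t(a|w_j)\log\frac1{\hat P_t(a|v_j)}-F_t(w_j)\ge m\log\frac{6M}{3m+1}-(3m+1)\ge C\log3n.$$

So throughout stage 3 every $w_j$ is significant, and every suffix of $v_j$ is an internal node of $T_t$.

Now take the third slot with a flip at $M+i$, at the time $t$ when its position $3M+j-1$ has just been read. The word

$$w=\bar S_{M+i}S_{M+i+1}\cdots S_{3M+j-1}$$

is a context, and its father is a suffix of $v_j$. Hence $w\in T_t$. By (G), the two preceding slots have put $w$ in $\mathcal T_t$. So $s_t$ is at least as long as $w$.

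The word $w$ occurs three times per period, so $n_t(s_t)\le10$ and $P_t(x_{t+1})\le21/22$. This happens for $M^2$ pairs $(i,j)$ in a section of length $4(m+9)M^2$, which proves (A10).

*The source.* Start from the all-zero sequence $z^{(0)}$, of period $n_0=1$, and let $z^{(j+1)}=(z^{(j)})'$. Each period $n_j$ divides the next. At each step choose $t_0$ so large that the density of the changes is at most $2^{-j}/n_j$.

Let $(\omega_j)$ have Haar distribution on the inverse limit of the groups $\mathbb Z/n_j\mathbb Z$, and put $X_t^{(j)}=z^{(j)}_{t+\omega_j}$. The probability that $X^{(j+1)}$ and $X^{(j)}$ differ somewhere on $[-3n_j,3n_j]$ is at most $7\cdot2^{-j}$. By the Borel–Cantelli lemma, $X_t=\lim_jX_t^{(j)}$ exists almost surely, and $X$ agrees with $X^{(j)}$ on $[1,3n_j]$ for all large $j$.

The process $X$ is a factor of an ergodic rotation of a compact group. It is therefore stationary and ergodic, and $H=0$. By (A10), almost surely for all large $j$,

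$$-\frac1{3n_j}\log P(X^{3n_j})\ge\frac{\log(22/21)}{12(m+9)}\ge\frac{\alpha}{400(C+2)}.$$

Fatou's lemma gives the assertion about the mean. ∎
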